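\documentclass[12pt]{amsart}
\usepackage[textheight=23.5cm, left=2cm, right=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\ip}[1]{\left\langle#1\right\rangle}
\DeclareMathOperator{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathrm{P}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title[The CLT for random exponents of unbounded Hamiltonians]{The Central Limit Theorem for random exponents \\ of unbounded nonnegative Hamiltonians \\ along time steps of density one}
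\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $H_1,H_2,\ldots$ be i.i.d. nonnegative self-adjoint operators on a separable Hilbert space, possibly unbounded and non-commuting. Suppose that their mean is essentially self-adjoint, with closure $\bar H$, and that $\mathbb E\|H_1x\|<\infty$.
We prove that $e^{-ihH_{\lfloor T/h\rfloor}}\ldots e^{-ihH_1}x$ obeys the Central Limit Theorem around $e^{-iT\bar H}x$, as $h\to0$ along a set of density one, if and only if $\int_0^T\mathbb E\|H_1e^{-is\bar H}x\|^2\,ds<\infty$.
Under stronger domain assumptions the process $\sqrt n\,(e^{-itH_n/n}\ldots e^{-itH_1/n}-e^{-it\bar H})x$ has a Gaussian limit in $L^2(dt)$, although it may fail to be tight at every $t\in(0,1]$ and in every $L^p(dt)$ with $p>2$.
For Hamiltonians not bounded below, the theorem may fail along every sequence of steps.
\end{abstract}

\maketitle
\thispagestyle{empty}

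\section{Introduction}

Compositions of independent random operators describe quantum systems whose Hamiltonian is redrawn at short intervals \cite{OSS19, GOSS}, as well as randomized algorithms of quantum simulation \cite{Campbell}.
The Law of Large Numbers (LLN) says that a composition of $n$ i.i.d. exponents $e^{A_k/n}$ is close to $e^{\E A}$.
See \cite{DS, Komagorov} for bounded generators, and \cite{Kurtz, DS2} for unbounded ones.

The following results are closest to our subject, the Central Limit Theorem (CLT) for such compositions.
\begin{itemize}[nosep]
\item In \cite{Dzh} it is proved that $\sqrt n\,(e^{A_1/n}\ldots e^{A_n/n}-e^{\E A})$ has a Gaussian limit in the Weak Operator Topology (WOT), provided that $\norm{A}$ is bounded. That paper asks for a version for the semigroups $e^{A_kt/n}$, uniform in $t$.
\item In \cite{HP, Berger, Watkins} the diffusive scaling is studied. The limit there is a new evolution, whose description involves products of the generators.
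\item In \cite{CHKT} concentration at the scale $n^{-1/2}$ is obtained for random products of unitary matrices, in terms of the norms of the Hamiltonians. In \cite{ES} mean square error bounds are obtained for a randomized splitting of equations of parabolic type.
\item In \cite{Cachia} the mean of the composition is studied for two unbounded nonnegative Hamiltonians. It converges for almost every $t$ along a subsequence; no rate is given.
\end{itemize}

Hamiltonians of quantum mechanics are usually unbounded. So one would like to know whether finite variance alone gives the CLT, as it does for sums.
Under this assumption Taylor's formula, which is used in \cite{Dzh}, bounds the bias of one step of length $h$ only by $o(h)$.
These errors add up to $o(1)$, while the CLT needs $o(\sqrt h)$.
The obstruction is real: one step cannot distinguish the energy $2\pi/h$ from zero, and errors at such energies accumulate.
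Resonant steps of this kind are familiar from splitting methods \cite{DF}.

We show that positivity of the energy makes resonant steps rare.
For nonnegative Hamiltonians with essentially self-adjoint mean, and an initial vector with a finite first moment, the CLT holds along a set of steps of density one exactly when the second moment along the averaged trajectory is integrable.
No commutators, products of generators or invariant domains enter the assumptions.
Under additional domain assumptions we also answer the question of \cite{Dzh} for these Hamiltonians: the process in $t$ converges in $L^2$, and it need not converge uniformly, or in any $L^p$ with $p>2$.

Boundary values of holomorphic functions have been used to prove convergence of real-time product formulas in \cite{Feldman, EI, Cachia}.
Here we continue only the step to the complex plane, and keep the total time real.
A suitable error functional then becomes a nonnegative harmonic function on a quadrant.
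Inside the quadrant there are no resonances, and the Poisson formula carries the interior estimate to the boundary with its sharp constant. This sharpness is what yields the CLT.

In \S\ref{s:main} we state the main result (Theorem~\ref{t:main}), its versions for processes, the counterexamples, and a companion result for sectorial generators.
Theorem~\ref{t:main} is proved in \S\ref{s:proof}, and the other theorems in \S\ref{s:other}.

\section{Background and statements}\label{s:main}

Let $(\Omega,\mathcal F,\Pr)$ be a probability space, and let $\Hcal$ be a separable complex Hilbert space. The inner product is linear in the second argument.

A \textbf{\emph{random generator}} is a family $A=A(\omega)$ of generators of strongly continuous contraction semigroups on $\Hcal$ such that $e^{tA}x$ is measurable for all $t\geq0$ and $x\in\Hcal$.
Its i.i.d. copies are $A_k:=A(\omega_k)$, where $\omega_1,\omega_2,\ldots$ are the coordinates of the product space $\Omega^{\mathbb N}$.
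We put $\norm{Ax}:=\infty$ for $x\notin D(A)$, and
\[
\Dcal:=\{x\in\Hcal:\ \E\norm{Ax}<\infty\}.
\]
We say that $A$ \textbf{\emph{has a mean}} if $\Dcal$ is dense and the closure $\bar A$ of the operator $x\mapsto\E(Ax)$ on $\Dcal$ generates a contraction semigroup. This is the usual hypothesis of Chernoff's theorem \cite{Chernoff}.

A \textbf{\emph{random Hamiltonian}} is a family $H$ of self-adjoint operators such that $A=-iH$ is a random generator and the operator $x\mapsto\E(Hx)$ is essentially self-adjoint on $\Dcal$. We denote its closure by $\bar H$, so $\bar A=-i\bar H$.

Fix $x\in\Dcal$ and $T>0$. For $s\in[0,T]$ and a step $h>0$ denote
\[
u(s):=e^{s\bar A}x,\qquad
\xi_h(s):=\frac{e^{hA_{\lfloor s/h\rfloor}}\ldots e^{hA_1}x-u(s)}{\sqrt h},\qquad
V:=\int_0^T\E\norm{Au(s)}^2ds.
\]
For a fixed $s$, reversing the order of the factors does not change the distribution.
If $V<\infty$, put
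\begin{equation}\label{eq:Z}
\eta(r,\omega):=(A(\omega)-\bar A)u(r),\qquad
Z(s):=\int_{[0,s]\times\Omega}e^{(s-r)\bar A}\eta(r,\omega)\,W(dr,d\omega),
\end{equation}
where $W$ is the real Gaussian white noise with intensity $dr\otimes\Pr$.
Thus $Z(s)$ is a centered Gaussian vector in $\Hcal$, and $\Re\ip{y,Z(s)}$ has the variance
\[
\int_0^s\E\Big(\Re\ip{y,e^{(s-r)\bar A}(A-\bar A)e^{r\bar A}x}\Big)^2dr.
\]
For bounded $A$ and $s=1$ this is the variance found in \cite{Dzh}.

A measurable set $J\subset(0,\infty)$ has \textbf{\emph{density one}} if $\abs{J\cap(0,\eps)}/\eps\to1$ as $\eps\to0$.

\begin{theorem}\label{t:main}
Let $H\geq0$ be a random Hamiltonian, $A=-iH$, $x\in\Dcal$ and $T>0$. The following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $V<\infty$.
\item There is a set $J$ of density one such that $\xi_h(T)$ converges in distribution, in the norm topology of $\Hcal$, as $h\to0$ in $J$.
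\item $\norm{\xi_h(T)}$ is bounded in probability along some sequence $h\to0$.
\end{enumerate}
In this case the limit in \textup{(b)} is $Z(T)$, and for $0<\eps\leq T$, with an absolute constant $C$,
\begin{equation}\label{eq:bound}
\frac1\eps\int_0^\eps\E\norm{\xi_h(T)}^2dh\leq C\big(V+T(\E\norm{Hx})^2\big).
\end{equation}
\end{theorem}

Adding a constant to $H$ only produces a phase. So the equivalence holds whenever $H\geq-c$ for a non-random $c$.

For example, let $0\leq v\in L^2_{\mathrm{loc}}(\mathbb R^d)$, and let $H$ be $-2\Delta$ or $2v$ with equal probabilities. By Kato's theorem $-\Delta+v$ is essentially self-adjoint on $C_c^\infty$ \cite[Theorem~X.28]{RS}.
Hence for $x\in D(\Delta)\cap D(v)$ the random Trotter formula satisfies (b) if and only if $\Delta u$ and $vu$ belong to $L^2([0,T]\times\mathbb R^d)$.

The process proposed for study in \cite{Dzh} is, up to the order of the factors,
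\[
\Xi_n(t):=\sqrt n\left(e^{-itH_n/n}\ldots e^{-itH_1/n}-e^{-it\bar H}\right)x.
\]

\begin{theorem}\label{t:process}
Let $H\geq0$ be a random Hamiltonian with $\E\norm{Hy}^2<\infty$ for all $y\in D(\bar H)$. Let $x\in D(\bar H^{1+\alpha})$ for some $\alpha>0$, and let $T>0$.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item As $h\to0$ along a set of density one, $\xi_h$ converges in distribution to the continuous process $Z$ in the Skorokhod space $D([0,T];\Hcal)$.
\item As $n\to\infty$ through all integers, $\Xi_n$ converges in distribution in $L^2([0,T];\Hcal)$ to the Gaussian process
\[
t\mapsto t\int_{[0,1]\times\Omega}e^{-it(1-r)\bar H}\eta(tr,\omega)\,W(dr,d\omega).
\]
\end{enumerate}
\end{theorem}

We do not know whether $\alpha=0$ is allowed here.
The next theorem shows that exceptional steps do occur, that the exponent $2$ is optimal even in WOT, and that the lower bound on $H$ cannot be dropped.

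\begin{theorem}\label{t:examples}
\textup{(a)} There are a two-valued $H\geq0$ satisfying the assumptions of Theorem~\ref{t:process}, an eigenvector $x$ of $\bar H$, and $y\in\Hcal$ with the following properties.
For every $t\in(0,1]$ the sequence $\ip{y,\Xi_n(t)}$ is not bounded in probability.
For every $p\in(2,\infty]$ the sequence $\norm{\ip{y,\Xi_n}}_{L^p[0,1]}$ is not bounded in probability.

\textup{(b)} There are a three-valued random Hamiltonian $H$, not bounded below, and $x\in\Dcal$ such that $V<\infty$ for $T=1$, but $\norm{\xi_h(1)}\to\infty$ in probability as $h\to0$.
\end{theorem}

For parabolic problems no steps have to be removed.

\begin{theorem}\label{t:sector}
Let $A$ be a random generator having a mean. Suppose that $\abs{\Im\ip{y,Ay}}\leq M\Re\ip{y,-Ay}$ for all $y\in D(A)$, with a non-random $M$.
If $x\in\Dcal$ and $V<\infty$, then $\xi_h$ converges in distribution to $Z$ in $D([0,T];\Hcal)$ as $h\to0$.
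\end{theorem}

If $\norm A\leq\rho$, this applies to $A-2\rho I$. For separable spaces, after complexification, it gives the theorem of \cite{Dzh} with the strong operator topology in place of WOT.

\section{Proof of the main result}\label{s:proof}

In Lemmas~\ref{l:max}--\ref{l:reduce}, $A$ is any random generator having a mean. Denote
\begin{gather*}
N:=\lfloor T/h\rfloor,\qquad U_k:=e^{hA_k},\qquad U_{k,j}:=U_k\ldots U_{j+1}\quad(U_{k,k}:=I),\\
S_s:=e^{s\bar A},\qquad F:=\E e^{hA},\qquad G_h:=\frac{F-I}h,\qquad \Gamma_k[\zeta_j]:=\sum_{j=1}^kU_{k,j}\zeta_j.
\end{gather*}
Expectations of operators are taken in the strong sense, and $\norm{\cdot}_2$ is the norm of $L^2([0,T]\times\Omega;\Hcal)$.
For $y\in\Dcal$ we have $\norm{G_hy}\leq\E\norm{Ay}$, and $G_hy\to\bar Ay$ by dominated convergence.
The operators $e^{sG_h}$ are contractions, so they converge strongly to $S_s$ by the Trotter--Kato theorem.
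For any vectors $y,w_0,w_1,\ldots$ telescoping gives
\begin{equation}\label{eq:tele}
U_{k,0}y-w_k=U_{k,0}(y-w_0)+\Gamma_k[(U_j-F)w_{j-1}]+\Gamma_k[Fw_{j-1}-w_j].
\end{equation}

\begin{lemma}\label{l:max}
Let $\zeta_j$ be a centered $\Hcal$-valued function of $\omega_j$ for each $j\leq N$. Then
\[
\E\max_{k\leq N}\norm{\Gamma_k[\zeta_j]}^2\leq9\sum_j\E\norm{\zeta_j}^2,\qquad
\E\max_{k\leq N}\norm{\Gamma_k[\zeta_j]}^4\leq C\Big(\sum_j\sup\norm{\zeta_j}^2\Big)^2.
\]
\end{lemma}

\begin{proof}
We use a dilation, as is done for stochastic convolutions in \cite{HS}.
Replace each $U_k$ by the isometry
\[
(y_0,y_1,\ldots)\mapsto\big(U_ky_0,\ (I-U_k^*U_k)^{1/2}y_0,\ y_1,\ldots\big)
\]
of $\ell^2(\Hcal)$, and $\zeta_j$ by $(\zeta_j,0,\ldots)$. The old $\Gamma_k$ is the initial coordinate of the new one, so we may assume that the $U_k$ are isometries.
The sums $M_k:=\sum_{j>k}U_{N,j}\zeta_j$ form a martingale as $k$ decreases from $N$ to $0$, with increments of norm $\norm{\zeta_j}$.
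Since $\norm{\Gamma_k}=\norm{U_{N,k}\Gamma_k}=\norm{M_0-M_k}$, the claims follow from the inequalities of Doob and Burkholder.
\end{proof}

\begin{lemma}[{LLN; cf.~\cite{Kurtz}}]\label{l:lln}
As $h\to0$, uniformly for $y$ in compact subsets of $\Hcal$,
\[
\ell_h(y):=\E\max_{k\leq N}\norm{U_{k,0}y-S_{kh}y}^2\to0.
\]
\end{lemma}

\begin{proof}
Since $\sqrt{\ell_h}$ is a seminorm not exceeding $2\norm\cdot$, it suffices to treat one $y\in D(\bar A)$. Fix $\delta>0$.
Interpolate $S_sy$ linearly on a fine grid, and move the nodes slightly, in the graph norm, into the core $\Dcal$.
This gives a piecewise linear curve $w$ in a finite-dimensional subspace $L\subset\Dcal$ such that
\[
\sup_{s\leq T}\norm{w(s)-S_sy}\leq\delta,\qquad\int_0^T\norm{\bar Aw-w'}ds\leq\delta.
\]
Apply \eqref{eq:tele} with $w_k=w(kh)$. For $v\in L$, uniformly on bounded subsets,
\[
h^{-1}\E\norm{(U_1-F)v}^2\leq h^{-1}\E\norm{(U_1-I)v}^2\leq\E\big(\norm{A_1v}\norm{(U_1-I)v}\big)\to0.
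\]
So the maximum of the second term of \eqref{eq:tele} tends to zero in mean square by Lemma~\ref{l:max}.
The norm of the third term is at most $\int_0^T\norm{G_hw(h\lfloor s/h\rfloor)-w'(s)}ds$, whose limit is at most $\delta$.
Hence $\limsup\sqrt{\ell_h(y)}\leq3\delta$.
\end{proof}

\begin{lemma}\label{l:linear}
Let $\eta\in L^2([0,T]\times\Omega;\Hcal)$ be any function with $\E\eta(s,\cdot)=0$ for almost all $s$. Define $Z$ from $\eta$ as in \eqref{eq:Z}, and put
\[
\eta_j:=\frac1{\sqrt h}\int_{(j-1)h}^{jh}\eta(r,\omega_j)\,dr,\qquad
Y_h(s):=\sum_{j=1}^kS_{(k-j)h}\eta_j\quad\text{for }k=\lfloor s/h\rfloor.
\]
Then $Z$ has a continuous version. As $h\to0$, the processes $Y_h$ converge in distribution to $Z$ in $D([0,T];\Hcal)$, and
$\E\max_{k\leq N}\norm{\Gamma_k[\eta_j]-Y_h(kh)}^2\to0$.
\end{lemma}

\begin{proof}
First let $\eta$ be a finite sum of terms $f(s)\theta(\omega)y$, where $f\in C^1$, the function $\theta$ is real, bounded and centered, and $y\in D(\bar A)$.
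Such a term contributes to $Y_h(s)$ the amount
\[
\int_0^sf(r)S_{s-r}y\,dB_h(r)+O(\sqrt h),\qquad B_h(s):=\frac1{\sqrt h}\int_0^s\theta(\omega_{\lceil r/h\rceil})\,dr,
\]
with a uniform remainder. After integration by parts, the integral is a continuous map of $B_h\in C[0,T]$ into $C([0,T];\Hcal)$.
So the multidimensional Donsker theorem gives $Y_h\to Z$, with $Z$ continuous.

Put $R_k:=\Gamma_k[\eta_j]-Y_h(kh)$. Its summands $(U_{k,j}-S_{(k-j)h})\eta_j$ are orthogonal in mean square, so $\max_k\E\norm{R_k}^2\to0$ by Lemma~\ref{l:lln}.
Split $\{0,\ldots,N\}$ into $m$ blocks of nearly equal lengths. If $l$ lies in the block starting at $k$, then
\[
R_l=U_{l,k}R_k+(U_{l,k}-S_{(l-k)h})Y_h(kh)+\sum_{j=k+1}^l(U_{l,j}-S_{(l-j)h})\eta_j.
\]
By independence, the maximum of the second term over the block has mean square at most $\E\ell_h(Y_h(kh))$.
This tends to zero by Lemma~\ref{l:lln}, since the vectors $Y_h(kh)$ are tight along any sequence $h\to0$ and have bounded fourth moments.
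By Lemma~\ref{l:max}, applied to $A$ and to the constant generator $\bar A$, the maximum of the third term over all blocks has fourth moment at most $Cm(T/m+h)^2$.
Letting $h\to0$ and then $m\to\infty$, we get $\E\max_k\norm{R_k}^2\to0$.

The functions $\eta$ just considered are dense among the centered ones.
For any centered $\eta$ we have $\sum_j\E\norm{\eta_j}^2\leq\norm\eta_2^2$. So both $\E\max_k\norm{\Gamma_k[\eta_j]}^2$ and $\E\sup_s\norm{Y_h(s)}^2$ are at most $9\norm\eta_2^2$.
On the dense set this bound passes to the limit $Z$. Hence for every $\eta$ the process $Z$ has a continuous version with the same bound.
Both assertions now follow by approximation.
\end{proof}

The next lemma reduces the CLT to estimates for the curve $e^{sG_h}x$, which is the mean of a composition with a Poisson number of factors. Denote
\[
p_h(s):=e^{sG_h}x,\qquad d_h(s):=p_h(s)-u(s),\qquad g_h(s,\omega):=\frac{e^{hA(\omega)}-I}h\,p_h(s).
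\]

\begin{lemma}\label{l:reduce}
Let $x\in\Dcal$ and $V<\infty$, and let $Y_h$ correspond to the function $\eta$ in \eqref{eq:Z}. Then, as $h\to0$,
\begin{equation}\label{eq:reduce}
\Big(\E\sup_{s\leq T}\norm{\xi_h(s)-Y_h(s)-h^{-1/2}d_h(s)}^2\Big)^{1/2}\leq3\norm{g_h-Au}_2+o(1).
\end{equation}
Moreover, for $h\leq T$,
\begin{equation}\label{eq:rough}
\big(\E\norm{\xi_h(T)}^2\big)^{1/2}\leq h^{-1/2}\norm{d_h(T)}+3\norm{g_h}_2+4\sqrt T\E\norm{Ax}.
\end{equation}
\end{lemma}

\begin{proof}
Apply \eqref{eq:tele} with $y=x$ and $w_k:=h^{-1}\int_{kh}^{(k+1)h}p_h(s)\,ds$.
Since $\norm{p_h'}\leq\E\norm{Ax}$, both $\norm{x-w_0}$ and $\norm{w_{\lfloor s/h\rfloor}-p_h(s)}$ are at most $h\E\norm{Ax}$.

In the notation of Lemma~\ref{l:linear} we have $h^{-1/2}(U_j-F)w_{j-1}=(g_h-\E g_h)_j$, while $\eta=Au-\E Au$.
Centering does not increase $\norm\cdot_2$. So, by Lemma~\ref{l:max}, the second term of \eqref{eq:tele}, divided by $\sqrt h$, is at most $3\norm{g_h}_2$ in the norm $(\E\max_k\norm\cdot^2)^{1/2}$. In the same norm it differs from $\Gamma_k[\eta_j]$ by at most $3\norm{g_h-Au}_2$.
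By Lemma~\ref{l:linear} we may replace $\Gamma_k[\eta_j]$ by $Y_h(kh)$ at the cost $o(1)$.

The third term is estimated as in Chernoff's $\sqrt n$-lemma \cite{Chernoff}. Put $B:=F-I$. Then $w_{j+1}=e^Bw_j$, so
\[
\norm{Fw_j-w_{j+1}}\leq\tfrac12\norm{B^2w_j}\leq\tfrac h2\norm{Be^{jB}G_hx}.
\]
If $\nu$ is a Poisson variable with mean $j\geq1$, then $Be^{jB}=\E\big((\nu/j-1)F^\nu\big)$, whence $\norm{Be^{jB}}\leq j^{-1/2}$.
Thus $\sum_{j=0}^{N-1}\norm{Be^{jB}}\leq4\sqrt N$. Also $\norm{Be^{jB}v}\leq h\E\norm{Av}$ for $v\in\Dcal$. Therefore
\[
\frac1{\sqrt h}\sum_{j=0}^{N-1}\norm{Fw_j-w_{j+1}}\leq2\sqrt T\norm{G_hx-v}+T\sqrt h\E\norm{Av}.
\]
Taking $v=0$ gives \eqref{eq:rough}. Taking $v$ close to $\bar Ax$ shows that the left side tends to zero, which gives \eqref{eq:reduce}.
\end{proof}

The following lemma is the key step, and the only one in this section that uses $H\geq0$.

\begin{lemma}\label{l:key}
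Let $H\geq0$ be a random Hamiltonian, $x\in\Dcal$ and $V<\infty$. Put
\[
\psi(h):=\frac{\norm{d_h(T)}^2}h+\norm{g_h}_2^2,\qquad
\delta(h):=\frac{\norm{d_h(T)}^2}h+\norm{g_h-Au}_2^2.
\]
Then $\eps^{-1}\int_0^\eps\psi(h)\,dh\leq CV$ for all $\eps>0$, with an absolute constant $C$, and $\eps^{-1}\int_0^\eps\delta(h)\,dh\to0$ as $\eps\to0$.
\end{lemma}

\begin{proof}
\emph{Step 1: a nonnegative harmonic function.}
Let $Q:=\{z=a+ib:\ a,b\geq0\}\setminus\{0\}$. For $z\in Q$ and $\lambda\geq0$ put
\[
k_z(\lambda):=\frac{1-e^{-z\lambda}}z=\int_0^\lambda e^{-zv}\,dv,\qquad K_z:=\E k_z(H).
\]
The operators $K_z$ have norm at most $2/\abs z$. They are strongly continuous on $Q$ and holomorphic in its interior, and $-iK_{ih}=G_h$.
We have
\[
-\Im k_z(\lambda)=\int_0^\lambda e^{-av}\sin(bv)\,dv\geq0,
\]
because the arches of the integrand alternate in sign and do not increase in size.
Hence the quadratic form $\Ecal_z(y):=-2\Im\ip{y,K_zy}$ is nonnegative.
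The curve $p^z(s):=e^{-isK_z}x$ satisfies $\frac d{ds}\norm{p^z}^2=-\Ecal_z(p^z)$.
Since $\norm{u(T)}=\norm x$, we obtain
\begin{equation}\label{eq:Phi}
\Phi(z):=2\norm x^2-2\Re\ip{u(T),p^z(T)}=\norm{p^z(T)-u(T)}^2+\int_0^T\Ecal_z(p^z(s))\,ds.
\end{equation}
So $\Phi$ is continuous on $Q$, harmonic inside, and $0\leq\Phi\leq4\norm x^2$.

By unitarity $\Ecal_{ih}(y)=h^{-1}\E\norm{(e^{-ihH}-I)y}^2$, so $\Phi(ih)=h\psi(h)$.
Map the quadrant onto the upper half-plane by $z\mapsto z^2$. Write the Poisson formula at the image of $\eps(1+i)$, and drop the nonnegative contribution of the real side of $Q$. This gives
\begin{equation}\label{eq:poisson}
\frac{\Phi(\eps(1+i))}\eps\geq\int_0^\infty\frac{\Phi(i\eps t)}\eps\,\frac{4t\,dt}{\pi(4+t^4)}=\int_0^\infty\psi(\eps t)\,\mu(dt),
\qquad\mu(dt):=\frac{4t^2\,dt}{\pi(4+t^4)}.
\end{equation}
Since $\int_0^\infty t^2(4+t^4)^{-1}dt=\pi/4$, the measure $\mu$ has total mass exactly one.

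\emph{Step 2: the interior estimate.}
Let $z=\eps(1+i)$, and omit the index $z$. We claim that
\begin{equation}\label{eq:interior}
\Phi(z)\leq C\eps V\quad\text{for all }\eps>0,\qquad\Phi(z)\leq\eps V+o(\eps)\quad\text{as }\eps\to0.
\end{equation}
We have $-2\Im k(\lambda)=\eps^{-1}\rho(\eps\lambda)$, where
\[
\rho(r):=2\int_0^re^{-v}\sin v\,dv=1-e^{-r}(\cos r+\sin r).
\]
This function is positive for $r>0$, since $\cos r+\sin r\leq1+r<e^r$. It is at most $r^2$, is equivalent to $r^2$ at zero, and tends to $1$ at infinity.
Thus $\rho(r)\geq c\min(r^2,1)$ for some $c>0$. Therefore, with an absolute constant $C_0$,
\begin{equation}\label{eq:symbol}
\abs{k(\lambda)-\lambda}\leq\min(\eps\lambda^2,2\lambda)\leq C_0\lambda\sqrt{\rho(\eps\lambda)}.
\end{equation}
The difference $d:=p-u$ satisfies $d(0)=0$ and, for almost all $s$,
\[
d'=-iKd-i\E(k(H)-H)u.
\]
For $L\geq0$ put $v_L(s):=\E\norm{\mathbf 1_{(L,\infty)}(H)Hu(s)}^2$.
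Split $u$ by the spectral projections of $H$ on $[0,L]$ and $(L,\infty)$. By \eqref{eq:symbol} and the Cauchy--Schwarz inequality,
\[
\abs{\ip{d,\E(k(H)-H)u}}\leq\eps L^2\norm x\norm d+C_0\sqrt{\eps\,\Ecal(d)\,v_L}.
\]
Hence
\begin{equation}\label{eq:energy}
\frac d{ds}\norm d^2+\frac12\Ecal(d)\leq2\eps L^2\norm x\norm d+2C_0^2\eps v_L.
\end{equation}
For $L=0$ this gives $\sup_s\norm d^2+\int_0^T\Ecal(d)\,ds\leq C\eps V$.
So for a fixed $L$ the first term on the right of \eqref{eq:energy} is $O(\eps^{3/2})$.
Since $\int_0^Tv_L\,ds\to0$ as $L\to\infty$, we conclude that
\[
\sup_{s\leq T}\norm{d(s)}^2+\int_0^T\Ecal(d)\,ds=o(\eps).
\]
Finally, $\int_0^T\Ecal(u)\,ds\leq\eps V$ because $\rho(r)\leq r^2$.
Now \eqref{eq:interior} follows from \eqref{eq:Phi} and the triangle inequality for the seminorm $(\int_0^T\Ecal(\cdot)\,ds)^{1/2}$.

\emph{Step 3: return to real steps.}
By \eqref{eq:poisson} and \eqref{eq:interior},
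\begin{equation}\label{eq:mean}
\int\psi(\eps t)\,\mu(dt)\leq CV,\qquad\limsup_{\eps\to0}\int\psi(\eps t)\,\mu(dt)\leq V.
\end{equation}
In particular the functions $(t,s,\omega)\mapsto g_{\eps t}(s,\omega)$ are bounded in $L^2(\mu\otimes ds\otimes\Pr;\Hcal)$.
They converge weakly to $Au$. Indeed, the functions $\varphi$ for which $\varphi$ and $H\varphi$ are bounded are dense in this space, as one sees by applying $\mathbf 1_{[0,L]}(H)$ to bounded functions. For such $\varphi$ and $h=\eps t$,
\[
\ip{\varphi,g_h}=\ip{h^{-1}(e^{ihH}-I)\varphi,\ p_h}\to\ip{iH\varphi,u}=\ip{\varphi,Au}
\]
boundedly and almost everywhere.
Since $\mu$ is a probability measure and $\norm{Au}_2^2=V$, expanding the square gives
\[
\int\delta(\eps t)\,\mu(dt)=\int\psi(\eps t)\,\mu(dt)-V+o(1).
\]
By \eqref{eq:mean} this nonnegative quantity tends to zero.
The density of $\mu$ is bounded below on $[1/2,1]$, so both assertions of the lemma hold with $\int_{\eps/2}^\eps$ in place of $\int_0^\eps$. It remains to sum over dyadic intervals.
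\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Assume (a). Inequality \eqref{eq:bound} follows from \eqref{eq:rough} and Lemma~\ref{l:key}.
Let $a_m$ be the average of $\delta$ over $[2^{-m-1},2^{-m})$. Then $a_m\to0$ by Lemma~\ref{l:key}.
Remove from each of these intervals the points where $\delta>\sqrt{a_m}$. By Markov's inequality the remaining set $J$ has density one, and $\delta(h)\to0$ along $J$.
By \eqref{eq:reduce}, $\E\norm{\xi_h(T)-Y_h(T)}^2\to0$ along $J$. Lemma~\ref{l:linear} now gives (b) with the limit $Z(T)$.
No other limit is possible, since the intersection of two sets of density one has density one.

Clearly (b) implies (c). Assume (c). We adapt the arguments of Ottaviani and Hoffmann-J\o rgensen for sums of independent vectors; see \cite[Chapter~6]{LT}.
Below $h$ is small and belongs to the given sequence. Put $X_k:=U_{k,0}x$.
Choose $R>0$ such that for $r:=R\sqrt h$
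\[
\Pr\{\norm{X_N-u(T)}>r\}\leq1/4.
\]

\emph{Localization of the path.}
The vector $X_k':=U_{N,k}^{-1}u(T)$ is independent of $\omega_1,\ldots,\omega_k$, and $\norm{X_k-X_k'}=\norm{X_N-u(T)}$.
By Fubini's theorem there are non-random vectors $c_k$, with $c_0=x$, such that $\Pr\{\norm{X_k'-c_k}>r\}\leq1/4$.
Put $D_k:=X_k-c_k$ and $D^*:=\max_k\norm{D_k}$.
If $\norm{D_k}>2r$ and $\norm{X_k'-c_k}\leq r$, then $\norm{X_N-u(T)}>r$.
Splitting according to the first $k$ with $\norm{D_k}>2r$, we get $\frac34\Pr\{D^*>2r\}\leq\frac14$. Thus
\begin{equation}\label{eq:ott}
\Pr\{D^*\leq2r\}\geq2/3.
\end{equation}
Together with Lemma~\ref{l:lln} this gives $\max_k\norm{c_k-u(kh)}\to0$.
The vector $U_{k,1}x$ is distributed as $X_{k-1}$. Its distance from $X_k$ is at most $h\norm{A_1x}$, which is less than $r$ with probability tending to one.
So \eqref{eq:ott} also gives $\norm{c_k-c_{k-1}}\leq5r$.

\emph{Truncation.}
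Let $\Omega_k:=\{\omega:\norm{e^{hA(\omega)}c_{k-1}-c_k}\leq4r\}$.
The event $\bigcap_{k\leq N}\{\omega_k\in\Omega_k\}$ contains $\{D^*\leq2r\}$. Hence $\sum_k\Pr(\Omega\setminus\Omega_k)\leq\log(3/2)$.
Let $\Pr'$ and $\E'$ be the probability and the expectation conditioned on this event.
Under $\Pr'$ the $\omega_k$ are still independent, $\norm{D_k}\leq\norm{D_{k-1}}+4r$, and \eqref{eq:ott} still holds.
For a fixed $j$ the vectors
\[
D_k-U_{k,j}D_j=U_{k,j}c_j-c_k,\qquad k>j,
\]
do not depend on $\omega_1,\ldots,\omega_j$. With $\Pr'$-probability at least $2/3$ all of them have norm at most $4r$.
Stopping at the first $j$ with $\norm{D_j}>a$, we obtain
\[
\Pr'\{D^*>a+8r\}\leq\tfrac13\Pr'\{D^*>a\}\quad\text{for all }a\geq0.
\]
So $\E'(D^*)^2\leq Cr^2$.
Put $m_k:=\E'X_k$. Then $\norm{m_k-c_k}\leq Cr$, whence $\norm{m_k-m_{k-1}}\leq Cr$ and $\max_k\norm{m_k-u(kh)}\to0$.
Since $m_k=\E'U_km_{k-1}$ and $U_k$ is unitary,
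\[
\sum_{k=1}^N\E'\norm{U_km_{k-1}-m_k}^2=\norm x^2-\norm{m_N}^2=\E'\norm{X_N-m_N}^2\leq Cr^2.
\]

\emph{Passage to the limit.}
For $(k-1)h\leq s<kh$ and $k\leq N$ put
\[
\gamma_h(s,\omega):=\mathbf 1_{\Omega_k}(\omega)\,\frac{e^{hA(\omega)}-I}h\,m_{k-1}-\frac{m_k-m_{k-1}}h,
\]
and put $\gamma_h:=0$ for $s\geq Nh$. Then
\[
\norm{\gamma_h}_2^2\leq\frac1h\sum_{k=1}^N\Big(\E'\norm{U_km_{k-1}-m_k}^2+\Pr(\Omega\setminus\Omega_k)\norm{m_k-m_{k-1}}^2\Big)\leq CR^2.
\]
Let $\gamma$ be a weak limit point of $\gamma_h$, and let $\Pi_L:=\mathbf 1_{[-L,L]}(H)$.
Test $\gamma_h$ against $f(s)\Pi_L\varphi(\omega)$, where $f\in C_c^1(0,T)$ and $\varphi$ is bounded.
In the first term, $h^{-1}(e^{hA}-I)\Pi_L\to A\Pi_L$ in operator norm, uniformly in $\omega$, and the indicators tend to $1$ in measure. In the second term we sum by parts.
This gives $\Pi_L\gamma=A\Pi_Lu-\Pi_Lu'$ almost everywhere.
So $\norm{A\Pi_Lu}_2\leq\norm\gamma_2+\sqrt T\norm{\bar Hx}$. Letting $L\to\infty$ proves (a).
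\end{proof}

\section{Proofs of the other results}\label{s:other}

\begin{proof}[Proof of Theorem~\ref{t:process}]
We may assume that $\alpha\leq1$. Put $\Lambda:=I+\bar H$. By the closed graph theorem, $\E\norm{Hy}^2\leq C\norm{\Lambda y}^2$ on $D(\bar H)$. In particular $V<\infty$. Denote
\[
E_h(r):=\frac{e^{rG_h}-S_r}{\sqrt h},\qquad[f]_\eps:=\Big(\frac1\eps\int_0^\eps\norm{f(h)}^2dh\Big)^{1/2}.
\]
Lemma~\ref{l:key}, with $(r,y)$ in place of $(T,x)$, shows that for $y\in D(\bar H)$
\begin{equation}\label{eq:E}
[E_h(r)y]_\eps\leq C\sqrt r\norm{\Lambda y},\qquad\lim_{\eps\to0}[E_h(r)y]_\eps=0.
\end{equation}
We have $E_h(s+r)=e^{rG_h}E_h(s)+E_h(r)S_s$. Expanding $s/T$ in binary, we get
\[
\sup_{s\leq T}\norm{E_h(s)x}\leq\sum_{m\geq0}b_m(x),\qquad b_m(y):=\max_{0\leq j<2^m}\norm{E_h(r_m)S_{jr_m}y},\quad r_m:=2^{-m}T.
\]
Replacing the maximum of squares by their sum, \eqref{eq:E} gives $[b_m(y)]_\eps\leq C\norm{\Lambda y}$, and also $[b_m(y)]_\eps\to0$ for each $m$.
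For $y\in D(\bar H^2)$ we have in addition
\[
b_m(y)\leq\norm{E_h(r_m)y}+\int_0^T\norm{E_h(r_m)S_s\bar Hy}ds,
\]
so $[b_m(y)]_\eps\leq C2^{-m/2}\norm{\Lambda^2y}$.
Split $x$ by the spectral projections of $\Lambda$ at the level $2^{m/2}$. The two bounds give $[b_m(x)]_\eps\leq C2^{-\alpha m/2}\norm{\Lambda^{1+\alpha}x}$.
By dominated convergence, $\sum_m[b_m(x)]_\eps\to0$.
Since $E_h(s)x=h^{-1/2}d_h(s)$, inequality \eqref{eq:reduce} and Lemma~\ref{l:key} yield
\begin{equation}\label{eq:uniform}
\frac1\eps\int_0^\eps\E\sup_{s\leq T}\norm{\xi_h(s)-Y_h(s)}^2dh\xrightarrow[\eps\to0]{}0.
\end{equation}
As in the proof of Theorem~\ref{t:main}, the integrand tends to zero along a set of density one. So (a) follows from Lemma~\ref{l:linear}.

For (b), note that $\Xi_n(t)=\sqrt t\,\xi_{t/n}(t)$. By \eqref{eq:uniform} with $\eps=T/n$, this process differs from
\[
\sqrt t\,Y_{t/n}(t)=\sum_{j=1}^n\sqrt n\int_{(j-1)/n}^{j/n}tS_{t(1-j/n)}\eta(tr,\omega_j)\,dr
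\]
by $o(1)$ in mean square in $\mathcal K:=L^2([0,T];\Hcal)$.
By orthogonality of the summands and dominated convergence, replacing $S_{t(1-j/n)}$ by $S_{t(1-r)}$ also costs $o(1)$.
Now apply Lemma~\ref{l:linear} in the space $\mathcal K$, with the zero generator, the interval $[0,1]$ and $h=1/n$, to the function that sends $(r,\omega)$ to $t\mapsto tS_{t(1-r)}\eta(tr,\omega)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:examples}]
Let $\Hcal=\bigoplus_{j\geq1}\mathbb C^2$. For positive numbers $\lambda_j$ and $c_j$, chosen below, put
\begin{gather*}
\sigma:=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\Pi:=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad
B:=\bigoplus_j\sigma,\qquad D:=\bigoplus_j\lambda_j\Pi,\\
x:=\bigoplus_j\binom{c_j}0,\qquad y:=\bigoplus_j\binom0{c_j}.
\end{gather*}
We need two facts. First, for small real $a$ and $\delta$,
\begin{equation}\label{eq:res}
\exp\big(\pm i(2\pi+\delta)\Pi+ia\sigma\big)=I+(e^{\pm i\delta}-1)\Pi+O(\abs{a\delta}+a^2).
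\end{equation}
Indeed, the off-diagonal perturbation $a\sigma$ moves the eigenvalues of $\pm(2\pi+\delta)\Pi$ by $O(a^2)$ and its spectral projections by $O(\abs a)$.
Second, if $U$ is a random unitary and $R$ is a fixed unitary, then
\begin{equation}\label{eq:conc}
\E\norm{Uv-Rv}^2=2\Re\ip{Rv,(R-\E U)v}\leq2\norm{R-\E U}\norm v^2.
\end{equation}

(a) Take $\lambda_j=2^{4^j}$ and $c_j=1/j!$. Let $H$ be $I+D-B$ or $I+B$ with equal probabilities.
Then $H\geq0$, $\bar H=I+D/2$ and $\bar Hx=x$, and the assumptions of Theorem~\ref{t:process} hold.
We drop the summand $I$, which only multiplies $\Xi_n(t)$ by a phase.

Fix $t_0\in(0,1]$. Let $j\to\infty$, and consider the pairs $(t,n)$ such that
\begin{equation}\label{eq:pairs}
t_0\leq t\leq1,\qquad\beta:=t\lambda_j-2\pi n\in[-\pi,\pi].
\end{equation}
Then $n\asymp\lambda_j$, and the following estimates are uniform over these pairs.
By \eqref{eq:res}, in the $j$-th block the mean of one factor is $I-\frac i{2n}(\beta\Pi+t\sigma)+O(n^{-2})$.
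By \eqref{eq:conc}, the composition in this block is within $O(n^{-1/2})$, in root mean square, of $R:=e^{-i(\beta\Pi+t\sigma)/2}$.
For $\vartheta:=(t^2/4+\beta^2/16)^{1/2}<1$ we have
\[
\abs{R_{21}}=\frac t2\cdot\frac{\sin\vartheta}\vartheta\geq\frac t3.
\]
The operator $e^{-it\bar H}$ is diagonal. So this block contributes $c_j^2(R_{21}+O(n^{-1/2}))$ to $n^{-1/2}\ip{y,\Xi_n(t)}$.

The later blocks contribute at most $\sum_{l>j}c_l^2=o(c_j^2)$.
On the earlier blocks $\norm H\leq2\lambda_j^{1/4}$, so the mean of one factor is $e^{-it\bar H/n}+O(\lambda_j^{1/2}n^{-2})$. By \eqref{eq:conc} they contribute $O(\lambda_j^{-1/4})=o(c_j^2)$ in root mean square. Hence
\begin{equation}\label{eq:large}
\Pr\big\{\abs{\ip{y,\Xi_n(t)}}\geq\sqrt n\,c_j^2t/4\big\}\to1.
\end{equation}

For each $t\in(0,1]$ and each large $j$ some $n$ satisfies \eqref{eq:pairs} with $t_0=t$. Since $\sqrt n\,c_j^2\to\infty$, this proves the first assertion.
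For the second, take $t_0=1/2$ and $n=\lambda_j/8$. Then \eqref{eq:pairs} holds on the interval of length $2\pi/\lambda_j$ centered at $t=\pi/4$.
By Fubini's theorem and Markov's inequality, with probability tending to one the inequality in \eqref{eq:large} holds on at least half of this interval.
The $L^p$ norm is then at least a constant times $\lambda_j^{1/2-1/p}c_j^2$, which tends to infinity.

(b) Take $\lambda_j=j^{3/2}$ and $c_j=j^{-2/3}$. Let $H$ be $B+D$, $B-D$ or $-2B$ with equal probabilities.
Then $\bar H=0$ and $\norm{Hx}\leq2\norm x$, so $V<\infty$.
For small $h$ let $j$ be the least index with $\delta:=h\lambda_j-2\pi\geq0$. Then $j\asymp h^{-2/3}$ and $\delta=O(h^{2/3})$.
By \eqref{eq:res}, in the $j$-th block the mean of one factor is
\[
I+\tfrac23(\cos\delta-1)\Pi+\tfrac23ih\sigma+O(h^{5/3})=I+\tfrac23ih\sigma+O(h^{4/3}).
\]
By \eqref{eq:conc}, the composition of $\lfloor1/h\rfloor$ factors in this block tends in probability to $e^{2i\sigma/3}$.
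Since $\sin(2/3)>1/2$, with probability tending to one we have $\norm{\xi_h(1)}\geq\frac12h^{-1/2}c_j\asymp h^{-1/18}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sector}]
Put $P:=h^{-1}\int_0^he^{rA}dr$ and $\Ecal(y):=-2\Re\ip{y,G_hy}$.
Any contraction $U$ satisfies $\norm{(U-I)y}^2\leq2\Re\ip{y,(I-U)y}$. So $\E\norm{(e^{hA}-I)y}^2\leq h\Ecal(y)$. We claim that also
\begin{equation}\label{eq:nonres}
\E\norm{(P^*-I)y}^2\leq(3+M)h\,\Ecal(y).
\end{equation}
Fix $\omega$ and $y\in D(A)$. Put $y_r:=e^{rA}y$, $a_r:=\Re\ip{y_r,-Ay_r}$ and
\[
q:=\norm y^2-\norm{y_h}^2=2\int_0^ha_r\,dr.
\]
The Cauchy--Schwarz inequality for sectorial forms \cite[\S VI.1]{Kato} gives $\abs{\ip{y_r,Ay_v}}\leq(1+M)\sqrt{a_ra_v}$. Hence for $r\leq h$
\[
\Re\ip{y,y-y_r}=\norm y^2-\norm{y_r}^2+\Re\ip{y_r,y_r-y}\leq q+(1+M)\sqrt{a_r}\int_0^r\sqrt{a_v}\,dv.
\]
Averaging over $r\in[0,h]$, we get $\norm{(P^*-I)y}^2\leq2\Re\ip{y,(I-P)y}\leq(3+M)q$. By density this holds for all $y\in\Hcal$.
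Since $q\leq2\Re\ip{y,y-y_h}$, taking expectations proves \eqref{eq:nonres}.

For almost all $s$ we have $d_h'=G_hd_h+\E(P-I)Au$.
Let $\varphi(s,\omega)$ be such that $\varphi$ and $A\varphi$ are bounded. Such functions are dense in $L^2$, as one sees by applying $(I-\tau A)^{-1}$ with small $\tau>0$ to bounded functions.
Then $(P-I)\varphi=O(h)$, and \eqref{eq:nonres} gives
\[
\frac d{ds}\norm{d_h}^2+\frac12\Ecal(d_h)\leq C_\varphi h\norm{d_h}+2(3+M)h\E\norm{Au(s)-\varphi(s)}^2,
\]
where $C_\varphi=0$ for $\varphi=0$. As after \eqref{eq:energy}, take first $\varphi=0$ and then $\varphi$ close to $Au$.
This gives $\sup_s\norm{d_h}^2+\int_0^T\Ecal(d_h)\,ds=o(h)$.
Finally, $g_h-Au=h^{-1}(e^{hA}-I)d_h+(P-I)Au$, so
\[
\norm{g_h-Au}_2\leq\Big(\frac1h\int_0^T\Ecal(d_h)\,ds\Big)^{1/2}+\norm{(P-I)Au}_2\to0.
\]
The theorem follows from \eqref{eq:reduce} and Lemma~\ref{l:linear}.
\end{proof}

\end{document}
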